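\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}

\title{On the transfer of solvability from scenarios to expectations in\\
stochastic quasi-variational inequality and complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

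\begin{document}
\maketitle

\begin{abstract}
The map of a stochastic variational inequality is an expectation that can rarely be computed, while the problem posed by each scenario is often well understood. We study when solvability itself passes from the scenarios to the expectation. We treat variational, quasi-variational and complementarity problems whose scenario maps are single-valued, continuous and locally integrably bounded. No coercivity, monotonicity or growth condition is imposed.

Suppose that almost every scenario problem has connected, locally bounded solution sets under all constant perturbations, with a common nonzero degree. We prove that the expected-value problem is then solvable, provided the components of the map are qualitatively independent, a requirement much weaker than independence. Unique solvability and uniform Lipschitz bounds are inherited as well. For complementarity problems on the orthant the degree condition is automatic, and qualitative independence is exactly the restriction on dependence under which such a theorem holds.

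Under arbitrary dependence, a variational inequality in $\R^n$ is uniquely solvable for all perturbations under every distribution as soon as this is so under the distributions with at most $n$ atoms. The only exception is the unconstrained problem in dimensions $1$, $2$, $4$ and $8$, where the right number is $n+1$. The results are applied to risk-averse and multi-product Nash games.
\end{abstract}

\section{Introduction}

\paragraph{Motivation:} Let $K\subseteq\R^n$ be closed and convex and let $F(x)=\E[G(x;\omega)]$. The stochastic variational inequality SVI$(K,F)$ asks for $x\in K$ with $(y-x)^TF(x)\ge0$ for all $y\in K$. Ravat and Shanbhag \cite{RS11,RS17} asked how existence can be established from the scenario maps $G(\cdot;\omega)$ when $K$ is unbounded and $F$ has no closed form. Their basic answer requires a point $x^{\rm ref}\in K$ and an integrable function $u$ such that, almost surely,
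\begin{equation}\label{eq:coercive}
\liminf_{x\in K,\ \|x\|\to\infty}G(x;\omega)^T(x-x^{\rm ref})>0
\quad\text{and}\quad
G(x;\omega)^T(x-x^{\rm ref})\ge-u(\omega)\ \text{ for all }x .
\end{equation}
Fatou's lemma then makes $F$ coercive. The method works because \eqref{eq:coercive} consists of inequalities that can be integrated. It leaves open a more direct question. Suppose we know, by whatever means, that the scenario problems are solvable. Is the expected-value problem solvable?

\begin{example}\label{ex:intro}
Consider the complementarity problem $0\le x\perp\E[G(x;\xi)]\ge0$ with
\[
G(x;\xi)=\begin{pmatrix}1&-4\xi_1\\-4\xi_2&1\end{pmatrix}x-\begin{pmatrix}1\\1\end{pmatrix},
\]
where $\xi$ equals $(1,0)$ or $(0,1)$ with equal probability. Each scenario problem is triangular, so it has exactly one solution, even after a constant vector is added to $G$. Neither scenario satisfies \eqref{eq:coercive}, as the ray $x_1=x_2$ shows. The expected-value problem is infeasible, since $F_1(x)+F_2(x)=-x_1-x_2-2$.
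\end{example}

In this example the events $\{\xi_1=1\}$ and $\{\xi_2=1\}$ are possible separately but not together. If they could occur together, however rarely, we would meet the infeasible scenario $\xi=(1,1)$. Our main result is that such an exclusion is the only way in which averaging can destroy the solvability of well-behaved scenario problems, whatever the nonlinearity and the distribution.

\paragraph{Contributions:} Throughout, the scenario maps are single-valued, continuous and locally integrably bounded. A problem is \emph{regular} if its solution sets under constant perturbations $q$ are connected and locally bounded in $q$, and its degree is nonzero. It is \emph{well posed} if it has exactly one solution for each $q$ and this solution is continuous in $q$.

\paragraph{(i) Stochastic quasi-variational inequality problems:} If almost all scenario problems are regular with the same degree, and the components of $G$ are qualitatively independent, then the expected-value problem is solvable (Theorem~\ref{thm:main}). If these scenario problems are also well posed, so is the expected-value problem, and it inherits their uniform Lipschitz bounds and comparative statics without loss (Theorem~\ref{thm:sens}). When the $m$ random components of the map are arbitrarily dependent, small mixtures of scenarios take the place of single scenarios. Existence follows if all mixtures of $m+1$ scenarios have bounded connected solution sets of nonzero degree (Theorem~\ref{thm:mix}). Well-posedness is decided by mixtures of $m$ scenarios, apart from an exceptional case in dimensions $1,2,4,8$ (Theorem~\ref{thm:blocks}).

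\paragraph{(ii) Stochastic complementarity problems:} On the nonnegative orthant no degree has to be computed. There we show that qualitative independence is necessary as well as sufficient for the transfer of solvability (Theorem~\ref{thm:iff}). We also show that the scenario counts for well-posedness are sharp.

\paragraph{(iii) Applications:} We obtain equilibria of risk-averse generalized Nash games with scalar decisions, regular scenario games and independent shocks. We also obtain a well-posedness test for games with vector decisions and private shocks.

\medskip\noindent{\bf Remark:} Our hypotheses and \eqref{eq:coercive} do not imply each other. We need no reference point and no minorant at infinity, but we do not cover coercive maps with disconnected solution sets, or the multi-valued scenario maps of \cite{RS17}. Since $F$ depends only on the marginal law of each component, Theorem~\ref{thm:main} also gives a test for any dependent model: draw the components independently and examine the resulting scenario problems.

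\paragraph{Background and literature review:} Existence results later than \cite{RS11,RS17} use, for instance, strong monotonicity in two-stage problems \cite{CSS} or pseudomonotonicity on finite sample spaces \cite{CSZ}. Recent results for nonmonotone problems \cite{AN} place conditions on $F$ and its normal map, so they require access to the expectation. Unique solvability for all $q$ is the GUS property of Megiddo and Kojima \cite{MK}. The interplay between degree and connected solution sets appears in \cite{GS,FP}.

For affine maps, the stability of nonsingularity under row-wise mixing comes from the multilinearity of the determinant. Its relation to P-matrices is due to Rohn \cite{Rohn}, Johnson and Tsatsomeros \cite{JT}, and Sznajder and Gowda \cite{SG}. Lemma~\ref{lem:sign} is a nonlinear counterpart of that relation which needs neither derivatives nor injectivity. In Proposition~\ref{prop:bound} we borrow a device of Facchinei and Kanzow \cite{FK}, who compare a divergent sequence with a copy whose divergent coordinates are set to zero. The idea of integrating a scenario-wise minorant is that of \cite{RS11,RS17}; here the minorant is derived rather than assumed.

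For one scalar equation, Quah and Strulovici \cite{QS} and Barczy and P\'ales \cite{BP} give conditions on pairs of scenarios under which a single sign change survives averaging. For stability of matrix polytopes, tests on low-dimensional faces go back to Cobb and DeMarco \cite{CD}. These are the closest antecedents of Section~\ref{sec:dep} known to us.

\subsection{Formulations}

All the problems we consider have the form
\begin{equation}\label{eq:psi}
\Psi(x,F(x))=0,\qquad F(x)=\E[G(x;\omega)]\in\R^m,
\end{equation}
where $\Psi:\R^n\times\R^m\to\R^n$ is deterministic. The stochastic quasi-variational inequality SQVI$(K,F)$ asks for $x\in K(x)$ with $(y-x)^TF(x)\ge0$ for all $y\in K(x)$. It is the case $m=n$ and
\begin{equation}\label{eq:nat}
\Psi(x,u)=x-\Pi_{K(x)}(x-u),
\end{equation}
where $\Pi$ is the Euclidean projection. A constant $K$ gives SVI$(K,F)$, and $K=\R^n_+$ gives the stochastic complementarity problem SCP$(K,F)$. A map given only on a constant set $K$ is extended to $\R^n$ by composing it with $\Pi_K$. Allowing $m\neq n$ is useful when the random quantities, such as link costs in a network, are not indexed by the decision variables.

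Section~\ref{sec:prelim} collects assumptions and tools. Section~\ref{sec:sqvi} proves the transfer theorems, Section~\ref{sec:scp} treats complementarity problems and sharpness, and Section~\ref{sec:apps} returns to the games.

\section{Assumptions, examples, and background}\label{sec:prelim}

\subsection{Assumptions}

Let $\Cs$ be the space of continuous maps $\R^n\to\R^m$ with locally uniform convergence. It is separable and completely metrizable. Write $\|g\|_r=\max_{\|x\|\le r}\|g(x)\|$. The next two assumptions are in force throughout.

\begin{assumption}[Continuity of $\Psi$]\label{a:psi}
The map $\Psi$ is continuous.
\end{assumption}
For \eqref{eq:nat} this holds when $K$ is lower semicontinuous with a closed graph and nonempty convex values \cite[Sec.~2.8]{FP}. We assume this of every constraint map $K$.

\begin{assumption}[Local integrability of $G$]\label{a:int}
$G(x;\omega)$ is continuous in $x$ and measurable in $\omega$, and $\E\|G(\cdot;\omega)\|_r<\infty$ for every $r$.
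\end{assumption}
Thus $G$ is a random element of $\Cs$, and $F\in\Cs$. The growth of $\E\|G\|_r$ in $r$ is unrestricted.

\begin{definition}[Qualitative independence \cite{Renyi}]
The $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_m$ are \emph{qualitatively independent} if $\Prob(A_1\cap\dots\cap A_m)>0$ whenever $A_i\in\mathcal F_i$ and $\Prob(A_i)>0$ for all $i$. The components $G_1,\dots,G_m$ are qualitatively independent if the $\sigma$-fields $\sigma(G_i(x;\cdot):x\in\R^n)$ are.
\end{definition}
This holds if $G_i=G_i(x;\xi_i)$ and the random vectors $\xi_i$ are independent. It also holds if they have a joint density that is positive exactly on a product set, however strongly they are correlated.

For $0\le\alpha\le1\le\beta<\infty$ let $\Zs(\alpha,\beta)$ be the set of random variables $\zeta$ with $\alpha\le\zeta\le\beta$ and $\E\zeta=1$. Let $\Hs(\alpha,\beta)$ be the set of all $H\in\Cs$ such that, for each $x$ and $i$,
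\[
H_i(x)=\E[\zeta\,G_i(x;\omega)]\quad\text{for some }\zeta\in\Zs(\alpha,\beta),
\]
where $\zeta$ may depend on $x$ and $i$. Then $\Hs(1,1)=\{F\}$. The larger classes contain the maps obtained by applying the conditional value at risk (CVaR) to each component, as in the risk-based formulation proposed in \cite{RS17}.

\subsection{Examples}\label{sec:examples}

\paragraph{Risk-averse generalized Nash games:} Player $i\in\{1,\dots,n\}$ chooses $x_i$ in an interval $K_i(x_{-i})$, and $K(x)=\prod_iK_i(x_{-i})$. The cost $\theta_i(x;\omega)$ is convex and differentiable in $x_i$. Both $(\theta_i)_i$ and $G=(\partial\theta_i/\partial x_i)_i$ satisfy Assumption~\ref{a:int}. Player $i$ minimizes
\[
\rho_i[\theta_i(x;\omega)]=\max_{\zeta\in\Zs_i}\E[\zeta\,\theta_i(x;\omega)],
\]
where $\Zs_i\subseteq\Zs(\alpha,\beta)$ is nonempty, convex and weak$^*$ closed. CVaR has this form with $\alpha=0$, and its proper mixtures with the mean have it with $\alpha>0$. Adding $q$ to $G$ amounts to charging player $i$ the price $q_i$ per unit.

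\paragraph{Multi-product firms with private shocks:} Risk-neutral firm $\nu\in\{1,\dots,N\}$ chooses $x_\nu$ in a nonempty closed convex set $K_\nu\subsetneq\R^{m_\nu}$, for instance its sales at the nodes of a network. Its cost $\theta_\nu(x;\xi_\nu)$ is convex and differentiable in $x_\nu$ and depends on a private shock $\xi_\nu$ in a Borel set $\Xi_\nu$. The cost and its gradient $G^\nu=\nabla_{x_\nu}\theta_\nu$ are continuous in $x$ and Borel in $\xi_\nu$.

\subsection{Background on degree and regularity}

For $g\in\Cs$ put $S(g)=\{x:\Psi(x,g(x))=0\}$. If $S(g)$ is bounded, the \emph{index} $\ind(g)$ is the Brouwer degree at $0$ of $x\mapsto\Psi(x,g(x))$ on any bounded open set containing $S(g)$; see \cite[Sec.~2.1]{FP}. A nonzero index implies $S(g)\ne\emptyset$. The index is constant along any path $g_t$ in $\Cs$ for which $\bigcup_tS(g_t)$ is bounded.

\begin{definition}[Regular and well-posed maps]
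Let $\delta\neq0$ be an integer. A map $g\in\Cs$ is \emph{regular of index $\delta$} if
\begin{itemize}
\item[(R1)] $S(g+q)$ is connected for every $q\in\R^m$;
\item[(R2)] $\bigcup_{\|q\|\le r}S(g+q)$ is bounded for every $r$;
\item[(R3)] $\ind(g)=\delta$.
\end{itemize}
It is \emph{well posed} if $S(g+q)$ is a single point $x_g(q)$ for every $q$, and $x_g$ is continuous.
\end{definition}

It is convenient to place all problems on the same closed set. Define
\[
X=\{z=(x,u)\in\R^{n+m}:\Psi(x,u)=0\},\qquad \hat g(z)=u-g(x).
\]
Preimages under $\hat g$ are always taken in $X$. Then $\hat g^{-1}(q)$ is the graph of $g+q$ over $S(g+q)$. We use three consequences.
\begin{itemize}
\item[(L1)] $g$ is well posed if and only if $\hat g:X\to\R^m$ is a homeomorphism.
\item[(L2)] If $g$ is regular, then $\hat g:X\to\R^m$ is proper and onto, with connected fibers. Since a proper map is closed, the preimage of every connected set is connected.
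\item[(L3)] If $S(g+q)$ is bounded, then $\ind(g+q)$ is the degree at $0$ of $(\Psi,\hat g-q)$ on a large ball of $\R^{n+m}$. Indeed, first deform the second argument of $\Psi$ linearly from $u$ to $g(x)+q$, and then deform $u-g(x)-q$ linearly to $u$. The zeros stay bounded, and the result is a product map.
\end{itemize}

\begin{lemma}[Persistence]\label{lem:persist}
Let $g_k\to g$ in $\Cs$, where $S(g)$ is bounded, $\ind(g)\ne0$, and each $S(g_k)$ is connected. If $O\supseteq S(g)$ is bounded and open, then $S(g_k)\subseteq O$ and $\ind(g_k)=\ind(g)$ for all large $k$.
\end{lemma}
\begin{proof}
For large $k$, the map $\Psi(\cdot,g_k(\cdot))$ has no zero on $\bd O$ and has degree $\ind(g)$ on $O$. So the connected set $S(g_k)$ meets $O$ and misses $\bd O$.
\end{proof}

Taking $\Psi(x,u)=u$ and passing to subsequences gives the following familiar fact.
\begin{itemize}
\item[(L4)] If $\varphi_k$ ranges over a compact family of homeomorphisms of $\R^m$ and $\varphi_k(z_k)$ is bounded, then $z_k$ is bounded.
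\end{itemize}
In many models part of the definition comes for free.

\begin{lemma}[Verifying regularity]\label{lem:verify}
Let $\Psi$ be given by \eqref{eq:nat}.
\begin{itemize}
\item[(a)] If $K$ is constant and every $S(g+q)$ is a single point, then $g$ is well posed.
\item[(b)] If $K$ is constant, $g$ is monotone on $K$, and every $S(g+q)$ is nonempty, then $g$ is regular of index $1$.
\item[(c)] Suppose that $K$ is constant and contains no line, or that $0\in K(x)\subseteq\R^n_+$ for all $x$ near $0$. Then (R1) and (R2) imply that $g$ is regular of index $1$.
\end{itemize}
\end{lemma}
\begin{proof}See the appendix.\end{proof}

\begin{lemma}[Regularity is a $G_\delta$ property]\label{lem:gdelta}
The regular maps of a given index form a countable intersection of open subsets of $\Cs$. So do the well-posed maps of a given nonzero index.
\end{lemma}
\begin{proof}See the appendix.\end{proof}

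\section{Stochastic quasi-variational inequality problems}\label{sec:sqvi}

The results of this section hold for the general problem \eqref{eq:psi}, and hence for SQVI$(K,F)$ and SVI$(K,F)$.

\subsection{A sign property of regular maps}

A \emph{hybrid} of $f,g\in\Cs$ is a map $h$ with $h_i\in\{f_i,g_i\}$ for every $i$. The next lemma converts the regularity of hybrids into an inequality.

\begin{lemma}[Sign property]\label{lem:sign}
Suppose that all hybrids of $f$ and $g$ are regular of the same index $\delta$. Let $c\in\R^m$ and $z\in X$ satisfy $\hat f(z)\ne c$. Then there is an $i$ such that
\begin{equation}\label{eq:sign}
s_i:=\operatorname{sign}\big(\hat f_i(z)-c_i\big)\ne0
\qquad\text{and}\qquad
s_i\hat g_i(z)\ \ge\ \min_{w\in\hat f^{-1}(c)}s_i\hat g_i(w).
\end{equation}
\end{lemma}
\begin{proof}
Fix $c$ and put $C=\hat f^{-1}(c)$. Suppose that $z$ is a counterexample for which the nonempty set $I=\{i:\hat f_i(z)\ne c_i\}$ has the fewest elements. Thus
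\begin{equation}\label{eq:bad}
s_i\hat g_i(z)<\min_C s_i\hat g_i\qquad\text{for all }i\in I .
\end{equation}
Fix $j\in I$. Let $h$ be the hybrid that uses $g$ on $I$ and $f$ elsewhere, and let $h'$ be obtained from $h$ by replacing $g_j$ with $f_j$. Define
\[
L=\{w\in X:\hat h_i(w)=\hat h_i(z)\text{ for }i\ne j\},\qquad
a=s_j\big(\hat g_j-\hat g_j(z)\big),\qquad b=s_j\big(\hat f_j-c_j\big).
\]
By (L2) for $h$ and $h'$, both $a$ and $b$ are proper maps of $L$ onto $\R$ under which intervals have connected preimages. In particular, $L^-=\{w\in L:a(w)\le0\}$ is connected and contains $z$.

We claim that $b$ is negative somewhere on $L^-$. Suppose instead that $b\ge0$ on $L^-$. Choose $R>0$ such that $|a|<R$ on the compact set $L\cap\{b=0\}$. Then $b>0$ on $L\cap\{a\le-R\}$. On the connected set $L\cap\{a\ge R\}$ the sign of $b$ is constant. It is negative, because $b$ is onto $\R$ and is bounded below on $L\cap\{a\le R\}$. Hence $ab<0$ on $L\cap\{|a|\ge R\}$.

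For $t\in[0,1]$ let $\Theta_t:\R^{n+m}\to\R^{n+m}$ be the map $(\Psi,\hat h-\hat h(z))$ with the entry $\hat h_j-\hat h_j(z)$ replaced by $(1-t)a-tb$. All its zeros lie in the compact set $L\cap\{|a|\le R\}$, so its degree on a large ball does not depend on $t$. By (L3) this degree is $s_j\delta$ at $t=0$ and $-s_j\delta$ at $t=1$. This contradicts $\delta\ne0$ and proves the claim.

The continuous function $\min_{i\in I}s_i(\hat f_i-c_i)$ is therefore positive at $z$ and negative somewhere on $L^-$. So it vanishes at some $w\in L^-$. By the definition of $L^-$,
\[
\hat f_i(w)=c_i\quad(i\notin I),\qquad s_i\hat g_i(w)\le s_i\hat g_i(z)\quad(i\in I).
\]
Hence \eqref{eq:bad} holds at $w$, and in particular $w\notin C$. The vector $\hat f(w)-c$ is thus nonzero, is supported on a proper subset of $I$, and has the signs $s_i$ there. So $w$ is a smaller counterexample, which is impossible.
\end{proof}

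Under qualitative independence the hybrids of two scenarios need not be scenarios, since the joint law may be singular with respect to the product of its marginals. A category argument removes this difficulty.

\begin{lemma}[Sign property on a product]\label{lem:product}
Let $Y=Y_1\times\dots\times Y_m\subseteq\Cs$ be a product of closed sets of scalar functions in which the regular maps of index $\delta$ are dense. Then the conclusion of Lemma~\ref{lem:sign} holds for every regular $f\in Y$ and every $g\in Y$.
\end{lemma}
\begin{proof}
Each of the $2^m$ ways of forming a hybrid is a continuous open map of $Y\times Y$ onto $Y$. By Lemma~\ref{lem:gdelta} and Baire's theorem, there are pairs $(f^k,g^k)\to(f,g)$ all of whose hybrids are regular of index $\delta$.

Put $c^k=c+\hat f^k(z)-\hat f(z)$. Then $c^k\to c$ and $\hat f^k(z)-c^k=\hat f(z)-c$. Along a subsequence, Lemma~\ref{lem:sign} gives a fixed $i$ with $s_i\neq0$ and points $w^k\in X$ such that $\hat f^k(w^k)=c^k$ and $s_i\hat g^k_i(z)\ge s_i\hat g^k_i(w^k)$. Since $f^k+c^k\to f+c$, Lemma~\ref{lem:persist} shows that $w^k$ is bounded. Any cluster point $w$ satisfies $w\in\hat f^{-1}(c)$ and $s_i\hat g_i(z)\ge s_i\hat g_i(w)$.
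\end{proof}

\subsection{SQVIs with qualitatively independent components}

\begin{assumption}[Regular scenarios]\label{a:reg}
The components of $G$ are qualitatively independent, and there is a $\delta\ne0$ such that $G(\cdot;\omega)$ is almost surely regular of index $\delta$.
\end{assumption}

Let $Y_i$ be the support of the law of the random function $G_i$, and let $Y=\prod_iY_i$. Then $G\in Y$ almost surely. By qualitative independence, every nonempty relatively open subset of $Y$ contains $G$ with positive probability. Consequently,
\begin{equation}\label{eq:dense}
\text{every almost-sure property of $G$ holds on a dense subset of $Y$.}
\end{equation}
In particular, Lemma~\ref{lem:product} applies to $Y$.

\begin{proposition}[A priori bound]\label{prop:bound}
Suppose that Assumption~\ref{a:reg} holds, and that either $\alpha>0$ or the components of $G$ are independent. Let $f^\circ\in Y$ be regular. Then, for each $r$, the sets
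\[
S\big(tf^\circ+(1-t)H+q\big),\qquad t\in[0,1],\quad H\in\Hs(\alpha,\beta),\quad\|q\|\le r,
\]
lie in a common bounded set.
\end{proposition}
\begin{proof}
Otherwise there are $z_k\in X$ with $\|z_k\|\to\infty$, numbers $t_k\in[0,1]$ and densities $\zeta_{ik}\in\Zs(\alpha,\beta)$ such that
\begin{equation}\label{eq:signed}
\big|\,t_k\hat f^\circ_i(z_k)+(1-t_k)\E[\zeta_{ik}\hat G_i(z_k)]\,\big|\le r\qquad\text{for all }i,k .
\end{equation}
Consider the corresponding absolute moments
\[
a_{ik}=t_k|\hat f_i^\circ(z_k)|+(1-t_k)\E\big[\zeta_{ik}|\hat G_i(z_k)|\big].
\]
We pass to subsequences without relabeling. We may assume that there are a set $J$ and an $M>0$ with $a_{ik}\to\infty$ for $i\in J$ and $a_{ik}\le M$ for $i\notin J$.

\emph{Step 1: a reference scenario.} We find a regular $f\in Y$ such that, along a subsequence, $\hat f_i(z_k)$ is bounded for all $i\notin J$. If $t_k\ge1/2$ infinitely often, take $f=f^\circ$. Otherwise we may assume that $\E[\zeta_{ik}|\hat G_i(z_k)|]\le2M$ for $i\notin J$.

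If $\alpha>0$, Fatou's lemma gives $\liminf_k\sum_{i\notin J}|\hat G_i(z_k)|<\infty$ almost surely. If the components are independent, Markov's inequality for the measure $\zeta_{ik}\,d\Prob$ gives $\Prob(|\hat G_i(z_k)|\le4M)\ge1/(2\beta)$ for $i\notin J$. The intersection of these events over $i\notin J$ has probability at least $(2\beta)^{-m}$, so with positive probability it occurs for infinitely many $k$. In both cases $f=G(\cdot;\omega)$ works for a suitable $\omega$.

\emph{Step 2: a minorant.} Along a further subsequence there are a set $I\subseteq J$ and signs $s_i$ such that $s_i\hat f_i(z_k)\to+\infty$ for $i\in I$, while $\hat f_i(z_k)$ is bounded for $i\notin I$. The set $I$ is nonempty because $\hat f$ is proper. Let $c^k$ be $\hat f(z_k)$ with the entries in $I$ replaced by zero. These vectors are bounded, so one compact set $C\subseteq X$ contains all the fibers $\hat f^{-1}(c^k)$.

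Let $k$ be large. By Lemma~\ref{lem:product}, for each $g\in Y$ there is an $i\in I$ with
\begin{equation}\label{eq:minorant}
s_i\hat g_i(z_k)\ge-\max_C|\hat g_i| .
\end{equation}
This inequality involves only the component $g_i$. Hence a single $i\in I$ works for all $g\in Y$: otherwise we could choose a violating $g_i\in Y_i$ for each $i\in I$ and assemble these into one element of $Y$. Along a subsequence, this $i$ does not depend on $k$.

\emph{Step 3: integration.} For this $i$, \eqref{eq:minorant} gives $|\hat g_i(z_k)|\le s_i\hat g_i(z_k)+2\max_C|\hat g_i|$ for all $g\in Y$. Apply this to $f^\circ$ and to $G$, and use \eqref{eq:signed}. We obtain
\[
a_{ik}\le r+2\max_C|\hat f^\circ_i|+2\beta\,\E\Big[\max_C|\hat G_i|\Big].
\]
The right side is finite by Assumption~\ref{a:int}. This contradicts $i\in J$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Transfer of solvability]\label{thm:main}
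Suppose that Assumptions~\ref{a:psi}--\ref{a:reg} hold.
\begin{itemize}
\item[(a)] For every $q$, the set $S(F+q)$ is nonempty and compact and $\ind(F+q)=\delta$. These sets are locally bounded in $q$.
\item[(b)] If $\alpha>0$ or the components of $G$ are independent, the same holds for every $H\in\Hs(\alpha,\beta)$ in place of $F$, with bounds that are uniform in $H$.
\item[(c)] If $G(\cdot;\omega)$ is almost surely well posed, then $F$ is well posed.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $f^\circ\in Y$ regular of index $\delta$. Proposition~\ref{prop:bound} gives the bounds, and homotopy invariance gives $\ind(H+q)=\ind(f^\circ+q)=\delta$. This proves (b). Part (a) is the case $\alpha=\beta=1$.

For (c), part (a) shows that $\hat F:X\to\R^m$ is proper and onto, so it suffices to prove injectivity. Let $z\ne z'$ be points of $X$ and put $\Delta_i=\hat G_i(z)-\hat G_i(z')$. For almost every $\omega$, the map $f=G(\cdot;\omega)$ is regular, well posed and in $Y$, and each event $\{\operatorname{sign}\Delta_i=\operatorname{sign}\Delta_i(\omega)\}$ has positive probability. Fix such an $\omega$ and apply Lemma~\ref{lem:product} with $c=\hat f(z')$, whose fiber is $\{z'\}$. We get an $i$ with $s_i=\operatorname{sign}\Delta_i(\omega)\ne0$ and $s_i\Delta_i\ge0$ almost surely. The inequality is strict with positive probability, so $\hat F_i(z)\ne\hat F_i(z')$.
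\end{proof}

Quantitative information is transferred too.

\begin{theorem}[Transfer of sensitivity bounds]\label{thm:sens}
Assume the hypotheses of Theorem~\ref{thm:main}(c). Let $p\in\R^m$ and let $\Gamma\subseteq\R^n$ be closed and convex. If $g=G(\cdot;\omega)$ almost surely satisfies
\begin{equation}\label{eq:gamma}
x_g(q+\tau p)-x_g(q)\in\tau\Gamma\qquad\text{for all }q\in\R^m,\ \tau>0,
\end{equation}
then so does $g=F$. In particular, if the scenario solution maps are almost surely Lipschitz with a common constant, in any norms, then $x_F$ is Lipschitz with that constant.
\end{theorem}
\begin{proof}
Call a map \emph{admissible} if it is well posed, has index $\delta$ and satisfies \eqref{eq:gamma}.

\emph{Step 1.} Let $f,g$ be admissible maps that differ only in component $j$, and let $0<\lambda<1$. We show that $h=(1-\lambda)f+\lambda g$ is admissible. It is well posed of index $\delta$ by Theorem~\ref{thm:main}, applied to a two-point law with one random component. Let $z=\hat h^{-1}(q)$ and $z'=\hat h^{-1}(q+\tau p)$. For $t\in[0,\tau]$ define
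\[
v_t=\hat f^{-1}\big(\hat f(z)+tp\big),\qquad w_t=\hat g^{-1}\big(\hat g(v_t)+(\tau-t)p\big).
\]
The $x$-part of $w_t-z$ lies in $t\Gamma+(\tau-t)\Gamma=\tau\Gamma$. The path $w_t$ lies on the curve $L=\{w\in X:\hat h_i(w)=\hat h_i(z')\text{ for }i\ne j\}$. Both $\hat f_j$ and $\hat g_j$ map $L$ homeomorphically onto $\R$, and by Lemma~\ref{lem:sign} they order $L$ in the same way. Moreover,
\[
(1-\lambda)\big(\hat f_j(w_\tau)-\hat f_j(z')\big)+\lambda\big(\hat g_j(w_0)-\hat g_j(z')\big)=\hat h_j(z)+\tau p_j-\hat h_j(z')=0 .
\]
So $z'$ lies between $w_0$ and $w_\tau$ on $L$, and $z'=w_t$ for some $t$. This proves \eqref{eq:gamma} for $h$.

By induction on the number of fractional weights, it follows that if all hybrids of two maps $f,g$ are admissible, then so is every $h$ with $h_i=(1-\lambda_i)f_i+\lambda_ig_i$ and $\lambda_i\in[0,1]$.

\emph{Step 2.} By \eqref{eq:dense}, Lemma~\ref{lem:persist} and the closedness of $\Gamma$, every well-posed map of index $\delta$ in $Y$ is admissible. As in Lemma~\ref{lem:product}, the pairs $(f,g)$ whose hybrids are all admissible are therefore dense in $Y\times Y$.

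Let $z=\hat F^{-1}(q)$ and $z'=\hat F^{-1}(q+\tau p)$, and put $\Delta_i(g)=\hat g_i(z')-\hat g_i(z)$. This is a continuous function of $g_i$, and $\E\Delta_i(G)=\tau p_i$. So on $Y_i$ it either equals $\tau p_i$ identically or takes values on both sides of $\tau p_i$. By density there is a pair with admissible hybrids such that $\Delta_i(f)\le\tau p_i\le\Delta_i(g)$ for all $i$. Step 1 now gives an admissible $h$ with $\hat h(z')-\hat h(z)=\tau p$. Hence the $x$-part of $z'-z$ lies in $\tau\Gamma$.

For the last assertion, let $\Gamma$ be a ball centered at the origin.
\end{proof}

Taking $\Gamma$ to be an orthant or a half-space shows that the signs of comparative statics are also preserved.

\subsection{SQVIs with dependent components}\label{sec:dep}

We now drop Assumption~\ref{a:reg} and write $G=G(x;\xi)$. Here $\xi$ takes values in a Borel subset $\Xi$ of a Euclidean space, and $G$ is continuous in $x$ for every $\xi\in\Xi$ and Borel in $\xi$. The law of $\xi$ is arbitrary, subject to Assumption~\ref{a:int}. A \emph{$k$-mixture} is a convex combination of at most $k$ of the maps $G(\cdot;\xi)$.

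Recall that the mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely \cite{Richter}. So $F$ agrees with some $(m+1)$-mixture at each point. The next lemma shows that these mixtures can be drawn from one compact set, even as $x\to\infty$.

\begin{lemma}[Compact reduction]\label{lem:compact}
There are a scenario $\xi^\circ\in\Xi$ and a compact set $\Ks\subseteq\Cs$ of $(m+1)$-mixtures with the following property. For every $x\in\R^n$ and $t\in[0,1]$, some $g\in\Ks$ satisfies $g(x)=tG(x;\xi^\circ)+(1-t)F(x)$.
\end{lemma}
\begin{proof}
The function
\[
U(\xi)=1+\sum_{r=1}^\infty2^{-r}\frac{\|G(\cdot;\xi)\|_r}{1+\E\|G\|_r}
\]
is integrable, and $\|G(\cdot;\xi)\|_r\le c_rU(\xi)$ for constants $c_r$. By Lusin's theorem there are compact sets $A_1\subseteq A_2\subseteq\dots\subseteq\Xi$ such that $\xi\mapsto G(\cdot;\xi)\in\Cs$ is continuous on each $A_r$ and $\E[U\mathbf 1_{\Xi\setminus A_r}]\le2^{-r}$. Then $V=U\cdot(1+\sum_r\mathbf 1_{\Xi\setminus A_r})$ is integrable, and $V\ge rU$ outside $A_r$.

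Choose $\xi^\circ$ with $V(\xi^\circ)<\infty$ and put $M=\max\{\E V,V(\xi^\circ)\}$. Let $\Ks_0$ consist of the mixtures $\sum_{l=0}^m\lambda_lG(\cdot;\xi_l)$ with all $V(\xi_l)$ finite and $\sum_l\lambda_lV(\xi_l)\le M$.

Fix $x$ and $t$, and apply the convex hull property to $(G(x;\xi),V(\xi))$. We obtain a finite mixture that takes the required value at $x$ and has $V$-average at most $M$. Minimize the $V$-average over the weights on these finitely many scenarios, keeping the value at $x$ fixed. This linear program has $m+1$ equality constraints, so a basic optimal solution gives an element of $\Ks_0$.

It remains to show that every sequence $\sum_l\lambda_l^kG(\cdot;\xi^k_l)$ in $\Ks_0$ has a subsequence converging to an $(m+1)$-mixture; we then take $\Ks=\cl\Ks_0$. We may assume that the weights converge and that one of two cases holds for each $l$. In the first case, $\xi_l^k$ converges within a fixed $A_r$, and then $G(\cdot;\xi_l^k)$ converges to a scenario map. In the second, $\xi_l^k\notin A_{r_k}$ with $r_k\to\infty$. Then $\lambda_l^kU(\xi_l^k)\le M/r_k\to0$, so both $\lambda_l^k$ and $\lambda^k_lG(\cdot;\xi_l^k)$ tend to zero. The limit is thus a convex combination of the limits in the first case.
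\end{proof}

\begin{theorem}[Solvability from mixtures]\label{thm:mix}
Suppose that, for every $(m+1)$-mixture $g$, the set $S(g)$ is bounded and connected and $\ind(g)\neq0$. Then $S(F)$ is nonempty and compact under every law of $\xi$ satisfying Assumption~\ref{a:int}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:compact}, every set $S(tG(\cdot;\xi^\circ)+(1-t)F)$ lies in $\bigcup_{g\in\Ks}S(g)$. This union is bounded, by Lemma~\ref{lem:persist} and the compactness of $\Ks$. Hence $\ind(F)=\ind(G(\cdot;\xi^\circ))\ne0$.
\end{proof}

For well-posedness we can find the exact number of scenarios and allow any block structure. Suppose that $\Xi=\Xi_1\times\dots\times\Xi_N$ and
\[
G(x;\xi)=\big(G^1(x;\xi_1),\dots,G^N(x;\xi_N)\big),\qquad G^\nu(x;\xi_\nu)\in\R^{m_\nu}.
\]
The choice $N=1$ imposes no structure. Call block $\nu$ \emph{constrained} if $X$ contains distinct points $(x,u)$ and $(x,u')$ such that $u-u'$ vanishes outside block $\nu$. For a variational inequality on $\prod_\nu K_\nu$ with $K_\nu\subseteq\R^{m_\nu}$, this holds exactly when $K_\nu\ne\R^{m_\nu}$, because $K_\nu$ then has a nonzero normal vector. Put
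\[
\kappa_\nu=\begin{cases}m_\nu+1&\text{if block $\nu$ is not constrained and }m_\nu\in\{1,2,4,8\},\\ m_\nu&\text{otherwise.}\end{cases}
\]
We use the theorem of Bott and Milnor \cite{BM} and Kervaire \cite{Ker}: the unit sphere of $\R^d$ carries $d-1$ continuous, pointwise linearly independent tangent fields only if $d\in\{1,2,4,8\}$.

\begin{theorem}[Well-posedness under every distribution]\label{thm:blocks}
Suppose that $F$ is well posed whenever each $\xi_\nu$ takes at most $\kappa_\nu$ values. Then $F$ is well posed under every law of $\xi$ satisfying Assumption~\ref{a:int}.
\end{theorem}
\begin{proof}
The map $F$ depends only on the marginal laws of the $\xi_\nu$. We first treat finitely supported marginals, removing the bound on their size one block at a time. So fix $\nu$, put $d=m_\nu$, and fix marginals for the other blocks that are allowed at this stage. Inserting finitely many scenarios in block $\nu$ gives maps $\varphi_l=\hat g^{\,l}:X\to\R^m$ that agree outside this block. Every convex combination of at most $\kappa_\nu$ of them is a homeomorphism. We must show that all their convex combinations are.

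Let $D$ be the set of pairs $(z,z')$ of distinct points of $X$ at which the common components outside block $\nu$ take the same values. On $D$ we regard $\Delta_l=\varphi_l(z)-\varphi_l(z')$ as a vector in $\R^d$. Any one of the $\varphi_l$ identifies $X$ with $\R^d\times\R^{m-d}$, and $D$ with the pairs $((y,p),(y',p))$ with $y\ne y'$.

\emph{Step 1: injectivity.} We show that $0\notin\conv\{\Delta_l\}$ on $D$. Otherwise, by Carath\'eodory's theorem and after relabeling, the relatively closed set
\[
W=\{(z,z')\in D:0\in\conv\{\Delta_1,\dots,\Delta_{d+1}\}\}
\]
is nonempty. If $\kappa_\nu=d+1$, this already contradicts the hypothesis. So let $\kappa_\nu=d$.

No $d$ of the vectors $\Delta_l$ have $0$ in their convex hull. Hence, at each point of $W$, the vectors $\Delta_1,\dots,\Delta_{d+1}$ are the vertices of a $d$-simplex with $0$ in its interior. It follows that $W$ is also open in $D$. The set $W$ is invariant under exchanging $z$ and $z'$. The set $D$ is connected if $d\ge2$, and it has two components swapped by this exchange if $d=1$. Therefore $W=D$.

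If block $\nu$ is constrained, the pair $((x,u),(x,u'))$ belongs to $D$, and there all $\Delta_l$ equal the same nonzero vector. This contradicts $W=D$.

In the remaining case $d\notin\{1,2,4,8\}$. Identify $X$ with $\R^d\times\R^{m-d}$ through $\varphi_1$ and consider the pairs $((y,0),(0,0))$ with $\|y\|=1$. There $\Delta_1=y$. Up to scale, the only linear relation among $\Delta_1,\dots,\Delta_{d+1}$ has all coefficients positive, so $\Delta_1,\dots,\Delta_d$ are linearly independent. Projecting $\Delta_2,\dots,\Delta_d$ onto $y^\perp$ gives $d-1$ independent continuous tangent fields on the sphere. This contradicts the theorem quoted above.

\emph{Step 2: properness.} Let $\varphi$ be a convex combination of the $\varphi_l$. Suppose that $z_k=(y_k,p_k)\to\infty$ while $\varphi(z_k)$ is bounded. Then $z_k'=(0,p_k)$ is bounded, and $(z_k,z_k')\in D$ for large $k$.

The polytope $\conv\{\Delta_l(z_k,z_k')\}$ contains the bounded vector $\varphi(z_k)-\varphi(z_k')$, so its point of least norm is bounded. By Step 1 this point is nonzero. It therefore lies in a supporting hyperplane in $\R^d$, and so is a convex combination of at most $d$ of the $\Delta_l$. The corresponding combinations $\psi_k$ of the $\varphi_l$ belong to a compact family of homeomorphisms, and $\psi_k(z_k)$ is bounded. This contradicts (L4).

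Thus $\varphi$ is proper and injective. Since $X\cong\R^m$, invariance of domain shows that $\varphi$ is a homeomorphism. This completes the induction, and every finite mixture is well posed.

\emph{Step 3: general laws.} If $z\ne z'$, the convex hull property gives a finite mixture $g$ with $\hat F(z)-\hat F(z')=\hat g(z)-\hat g(z')\ne0$. So $\hat F$ is injective. If $\hat F(z_k)$ is bounded, Lemma~\ref{lem:compact} gives $g_k\in\Ks$ with $\hat g_k(z_k)=\hat F(z_k)$, and (L4) shows that $z_k$ is bounded. So $\hat F$ is proper, and hence a homeomorphism.
\end{proof}

Taking $N=1$ and using Lemma~\ref{lem:verify}(a) gives the following statement.

\begin{corollary}[Unique solvability of SVI$(K,F)$]\label{cor:n}
Let $K\subseteq\R^n$ be nonempty, closed and convex. Put $\kappa=n+1$ if $K=\R^n$ and $n\in\{1,2,4,8\}$, and $\kappa=n$ otherwise. If SVI$(K,F+q)$ has exactly one solution for every $q$ under all laws with at most $\kappa$ atoms, then the same holds under every law satisfying Assumption~\ref{a:int}.
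\end{corollary}

\section{Stochastic complementarity problems}\label{sec:scp}

On $K=\R^n_+$ the hypotheses on the scenarios can be stated in terms of solution sets alone, and Theorem~\ref{thm:main} has a converse. Given sub-$\sigma$-fields $\mathcal F_1,\dots,\mathcal F_n$, call $G$ \emph{compatible} if it satisfies Assumption~\ref{a:int} and each $G_i(x;\cdot)$ is $\mathcal F_i$-measurable.

\begin{theorem}[Characterization of transfer]\label{thm:iff}
Let $K=\R^n_+$. The following are equivalent.
\begin{itemize}
\item[(a)] $\mathcal F_1,\dots,\mathcal F_n$ are qualitatively independent.
\item[(b)] SCP$(K,F)$ is solvable for every compatible $G$ such that, almost surely, the solution sets of CP$(K,G(\cdot;\omega)+q)$ are connected for all $q$ and locally bounded in $q$.
\item[(c)] SCP$(K,F+q)$ is uniquely solvable for all $q$ for every compatible $G$ such that, almost surely, CP$(K,G(\cdot;\omega)+q)$ is uniquely solvable for all $q$.
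\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:verify}(a) and (c), the scenario maps in (b) and (c) are regular of index $1$, and those in (c) are well posed. So (a) implies both statements, by Theorem~\ref{thm:main}.

Suppose that (a) fails. Then $n\ge2$, and there are $A_i\in\mathcal F_i$ of positive probability whose intersection is null. With indices taken modulo $n$, put
\[
G_i(x;\omega)=x_i-\frac{\mathbf 1_{A_i}(\omega)}{\Prob(A_i)}\,x_{i+1}-1 .
\]
Almost surely some indicator $\mathbf 1_{A_i}$ vanishes. For any $q$, the complementarity conditions then determine $x_i,x_{i-1},\dots$ in turn, uniquely and continuously in $q$. But $F_i(x)=x_i-x_{i+1}-1$, and these components sum to $-n$. So SCP$(K,F)$ is infeasible, and both (b) and (c) fail.
\end{proof}

Neither connectedness nor the use of perturbations can be dropped from Theorem~\ref{thm:main}.

\begin{example}[Disconnected solution sets]
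Let $n=1$ and let $\xi$ be exponential with mean one. For $x\ge0$ put
\[
G(x;\xi)=-1+(x-\xi)_+-\big(e^x(x-1)+1\big)(\xi-x)_+ .
\]
Every finite mixture tends to $+\infty$ with $x$, so it satisfies (R2) and has index $1$. Since $\E(x-\xi)_+=x-1+e^{-x}$ and $\E(\xi-x)_+=e^{-x}$, we have $F\equiv-1$, and there is no solution. Thus connectedness is needed in Theorem~\ref{thm:mix} as well.
\end{example}

\begin{example}[No perturbations]
Let $G(x;\xi)=(x_1-\xi,\ (x_1-2)^2x_2-1)$, where $\xi$ equals $1$ or $3$ with equal probability. The components are independent. Each unperturbed scenario problem has the unique solution $(\xi,1)$, of index $1$. The expected-value problem forces $x_1=2$, and there $F_2=-1$.
\end{example}

\begin{proposition}[Sharpness of the scenario counts]
For $K=\R^n_+$ and for $K=\R^n$, the number $\kappa$ in Corollary~\ref{cor:n} cannot be lowered, even for affine maps.
\end{proposition}
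\begin{proof}
For $l\in\{1,\dots,n\}$ put $G_i(x;l)=x_i-n\mathbf 1_{\{i=l\}}x_{i+1}-1$, with indices modulo $n$. A mixture that omits a scenario is triangular after reordering, and hence well posed on either set. The uniform law gives $F_i(x)=x_i-x_{i+1}-1$, for which there is no solution. So $n-1$ atoms never suffice.

If $n\in\{1,2,4,8\}$, identify $\R^n$ with the real numbers, complex numbers, quaternions or octonions. Let $a_0,\dots,a_n$ be the vertices of an $n$-simplex with barycenter $0$, and put $G(x;l)=a_lx+1$. Every $n$-mixture has the form $x\mapsto ax+1$ with $a\ne0$, and is well posed on $K=\R^n$. The uniform law gives $F\equiv1$.
\end{proof}

\section{Examples revisited}\label{sec:apps}

\subsection{Risk-averse generalized Nash games}

The equilibrium conditions of this game are not an expectation under any one measure. Each player uses a worst-case density of its own, and that density moves with $x$. Theorem~\ref{thm:main}(b) allows for both features.

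\begin{theorem}[Existence of risk-averse equilibria]
Consider the first game of Section~\ref{sec:examples}, with $0\in K(x)\subseteq\R^n_+$ for all $x$ near $0$. Suppose that, almost surely, the equilibrium sets of the scenario games with costs $\theta_i(x;\omega)+q_ix_i$ are connected for all $q$ and locally bounded in $q$. Suppose also that the marginal costs $G_i$ are independent, or that they are qualitatively independent and $\alpha>0$. Then the risk-averse game has an equilibrium.
\end{theorem}
\begin{proof}
By convexity, the scenario equilibrium sets are the sets $S(G(\cdot;\omega)+q)$. Lemma~\ref{lem:verify}(c) shows that Assumption~\ref{a:reg} holds with $\delta=1$.

Let $\zeta_i^k(x)$ be the unique maximizer of $\E[\zeta\theta_i(x)]-\E[\zeta^2]/k$ over $\Zs_i$. Adding the optimality conditions at two points $x$ and $y$ gives
\[
\tfrac2k\,\E\big[(\zeta_i^k(x)-\zeta_i^k(y))^2\big]\le\beta\,\E|\theta_i(x)-\theta_i(y)| .
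\]
Hence $H^k_i(x)=\E[\zeta_i^k(x)G_i(x)]$ is continuous, and $H^k\in\Hs(\alpha,\beta)$. Theorem~\ref{thm:main}(b) gives a bounded sequence $x^k\in S(H^k)$.

Write $\zeta=\zeta^k_i(x^k)$. For $y_i\in K_i(x^k_{-i})$ we have $(y_i-x_i^k)H^k_i(x^k)\ge0$, so convexity yields
\[
\rho_i[\theta_i(y_i,x^k_{-i})]\ge\E[\zeta\,\theta_i(y_i,x^k_{-i})]\ge\E[\zeta\,\theta_i(x^k)]\ge\rho_i[\theta_i(x^k)]-\beta^2/k .
\]
The functions $\rho_i[\theta_i(\cdot)]$ are continuous, and $K$ is lower semicontinuous with a closed graph. Therefore every cluster point of $x^k$ is an equilibrium.
\end{proof}

\subsection{Multi-product firms with private shocks}

\begin{proposition}[Well-posedness of the market]
Consider the second game of Section~\ref{sec:examples}. Suppose that it has exactly one equilibrium for all linear charges $q_\nu^Tx_\nu$ whenever each shock $\xi_\nu$ takes at most $m_\nu$ values. Then the same holds under every joint law of the shocks for which the costs and their gradients satisfy Assumption~\ref{a:int}.
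\end{proposition}
\begin{proof}
Dominated convergence permits differentiation under the expectation. The equilibria are thus the solutions of SVI$(\prod_\nu K_\nu,F+q)$. Every block is constrained because $K_\nu\ne\R^{m_\nu}$. Apply Lemma~\ref{lem:verify}(a) and Theorem~\ref{thm:blocks}.
\end{proof}

The number of scenarios needed for a firm depends only on how many decisions that firm makes, and not on the size of the market.

\section{Concluding Remarks}

For regular scenario problems of a common index, with qualitatively independent components, the expected-value problem is solvable without any condition at infinity that ties the scenarios together. In this setting any deterministic theorem that establishes regularity becomes an integration-free existence theorem. Under arbitrary dependence, mixtures of a few scenarios play the same role. In both cases connectedness of solution sets does the work of the integrable minorant in \eqref{eq:coercive}.

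Two questions remain. We have not treated multi-valued scenario maps. We also do not know whether the counts $\kappa_\nu$ still guarantee existence for blocks of size at least two when well-posedness is weakened to regularity.

\section{Appendix}

{\bf Proof of Lemma~\ref{lem:verify}.}
\begin{proof}
(a) The map $y\mapsto(\Pi_Ky,\Pi_Ky-y)$ is a homeomorphism of $\R^n$ onto $X$. So the continuous bijection $\hat g:X\to\R^n$ is a homeomorphism, by invariance of domain.

(b) Solution sets of monotone variational inequalities are convex \cite[Sec.~2.3]{FP}. The map $q\mapsto S(g-q)$ is monotone and has nonempty values on all of $\R^n$, so it is locally bounded \cite{Rock}. This gives (R1) and (R2).

For the index we need only that $g$ is monotone on $K$ and that $S(g)$ is nonempty and bounded. Take $x^*\in S(g)$ and put $g_t(x)=(1-t)g(x)+t(x-x^*)$. For $t\in(0,1]$ this map is strongly monotone on $K$, and $S(g_t)=\{x^*\}$. Since $\Psi(x,g_1(x))=x-x^*$, we get $\ind(g)=1$.

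(c) By (R2), $\ind(g+q)$ does not depend on $q$. Suppose first that $K$ is constant and contains no line. Its recession cone is pointed, so there is a vector $c$ with $c^Tv>0$ for every nonzero recession direction $v$. Then $S(c)=\arg\min_Kc^Tx$ is nonempty and compact, and $\ind(c)=1$ by the previous paragraph. Positive scaling of a map changes neither its solution set nor its index. Lemma~\ref{lem:persist} therefore gives $\ind(g+kc)=\ind(g/k+c)=1$ for large $k$.

In the second case, choose $q$ so large that $x-g(x)-q\le0$ for all $x$ near $0$. For such $x$ the projection of this vector onto $K(x)$ is $0$, so $\Psi(x,g(x)+q)=x$. Thus $0$ is an isolated solution of local degree $1$, and by (R1) it is the only solution.
\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:gdelta}.}
\begin{proof}
Fix the index $\delta$. Let $\mathcal O$ be the countable family of finite unions of open balls with rational centers and radii. Say that $O\in\mathcal O$ \emph{splits} $g$ if some $S(g+q)$ meets both $O$ and its complement but misses $\bd O$.

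For each integer $k\ge1$, consider the maps $g$ for which there are $q$ and $x,y\in S(g+q)$ with
\[
\|q\|\le k,\quad x\in\cl O,\quad y\notin O,\quad\|y\|\le k,\quad\min_{v\in\bd O}\|\Psi(v,g(v)+q)\|\ge1/k .
\]
By compactness these maps form a closed set. The union of these sets over $k$ is the set of maps split by $O$.

For an integer $r\ge1$, let $\mathcal U_r$ consist of the maps $g$ that admit a ball $B\in\mathcal O$ such that $S(g+q)\cap\bd B=\emptyset$ for $\|q\|\le r$, and $\Psi(\cdot,g(\cdot))$ has degree $\delta$ on $B$. This set is open.

A regular map of index $\delta$ lies in every $\mathcal U_r$ and is not split by any $O$. Conversely, let $g$ have these two properties. For $\|q\|\le r$, the set $S(g+q)$ meets $B$ by homotopy invariance. It lies in $B$ because $B$ does not split $g$. This gives (R2) and (R3). If some compact set $S(g+q)$ were disconnected, covering one of two complementary closed pieces by small rational balls would split $g$. So (R1) holds, and the first assertion follows.

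A regular map is well posed exactly when no $S(g+q)$ has two points. To obtain the second assertion, remove for each $k$ the closed set of maps $g$ that admit $q$ and $x,y\in S(g+q)$ with $\|q\|,\|x\|,\|y\|\le k$ and $\|x-y\|\ge1/k$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AN} S. Arefizadeh and A. Nedi\'c, \emph{Existence of solutions for non-monotone variational inequalities and implications for games}, arXiv:2512.16141, 2025.
\bibitem{BP} M. Barczy and Zs. P\'ales, \emph{Existence and uniqueness of weighted generalized $\psi$-estimators}, arXiv:2211.06026, 2022.
\bibitem{BM} R. Bott and J. Milnor, \emph{On the parallelizability of the spheres}, Bull. Amer. Math. Soc., 64 (1958), pp.~87--89.
\bibitem{CSS} X. Chen, A. Shapiro, and H. Sun, \emph{Convergence analysis of sample average approximation of two-stage stochastic generalized equations}, arXiv:1801.03830, 2018.
\bibitem{CD} J. D. Cobb and C. L. DeMarco, \emph{The minimal dimension of stable faces required to guarantee stability of a matrix polytope}, IEEE Trans. Automat. Control, 34 (1989), pp.~990--992.
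\bibitem{CSZ} X. Cui, J. Sun, and L. Zhang, \emph{Solvability of multistage pseudomonotone stochastic variational inequalities}, arXiv:2201.01454, 2022.
\bibitem{FK} F. Facchinei and C. Kanzow, \emph{Beyond monotonicity in regularization methods for nonlinear complementarity problems}, SIAM J. Control Optim., 37 (1999), pp.~1150--1161.
\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, New York, 2003.
\bibitem{GS} M. S. Gowda and R. Sznajder, \emph{Weak univalence and connectedness of inverse images of continuous functions}, Math. Oper. Res., 24 (1999), pp.~255--261.
\bibitem{JT} C. R. Johnson and M. J. Tsatsomeros, \emph{Convex sets of nonsingular and P-matrices}, Linear Multilinear Algebra, 38 (1995), pp.~233--239.
\bibitem{Ker} M. A. Kervaire, \emph{Non-parallelizability of the $n$-sphere for $n>7$}, Proc. Natl. Acad. Sci. USA, 44 (1958), pp.~280--283.
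\bibitem{MK} N. Megiddo and M. Kojima, \emph{On the existence and uniqueness of solutions in nonlinear complementarity theory}, Math. Program., 12 (1977), pp.~110--130.
\bibitem{QS} J. K.-H. Quah and B. Strulovici, \emph{Aggregating the single crossing property}, Econometrica, 80 (2012), pp.~2333--2348.
\bibitem{RS11} U. Ravat and U. V. Shanbhag, \emph{On the characterization of solution sets of smooth and nonsmooth convex stochastic Nash games}, SIAM J. Optim., 21 (2011), pp.~1168--1199.
\bibitem{RS17} U. Ravat and U. V. Shanbhag, \emph{On the existence of solutions to stochastic quasi-variational inequality and complementarity problems}, Math. Program., 165 (2017), pp.~291--330; arXiv:1306.0586.
\bibitem{Renyi} A. R\'enyi, \emph{Foundations of Probability}, Holden-Day, San Francisco, 1970.
\bibitem{Richter} H. Richter, \emph{Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten}, Bl. Dtsch. Ges. Versicherungsmath., 3 (1957), pp.~147--162.
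\bibitem{Rock} R. T. Rockafellar, \emph{Local boundedness of nonlinear, monotone operators}, Michigan Math. J., 16 (1969), pp.~397--407.
\bibitem{Rohn} J. Rohn, \emph{Systems of linear interval equations}, Linear Algebra Appl., 126 (1989), pp.~39--78.
\bibitem{SG} R. Sznajder and M. S. Gowda, \emph{Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems}, Linear Algebra Appl., 223/224 (1995), pp.~695--715.
\end{thebibliography}

\end{document}
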